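\documentclass[aps,raggedbottom,nofootinbib]{revtex4}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newenvironment{itquote}{\begin{quote}\itshape}{\end{quote}}

\begin{document}

\title{Second law of thermodynamics in the Glosten-Milgrom model\\ beyond binary asset values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Glosten-Milgrom model with myopic informed traders and symmetric, price-insensitive noise traders, Carmier bounded the expected informed gain by a temperature times the information contained in the orders, for a binary asset and a market maker who breaks even.
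We prove this bound, at the same temperature, for every distribution of the asset value on $[0,1]$ and every market maker who expects no loss on either quote.
We also subtract from it a dissipation term, which improves the binary case and is exact there to leading order in the fraction $\nu$ of informed traders.
For all integrable asset values we prove a second inequality, based on cumulative entropy, whose constant is optimal for $\nu\leq1/2$.
Together with a converse, it shows that under break-even quotes the total expected gain is finite if and only if the asset value is in $L\log L$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Touzo, Marsili and Zagier \cite{Touzo} discovered that the Glosten-Milgrom model of price formation \cite{GM} behaves like an information engine, and Carmier \cite{Carmier} extended their bound on informed profits to finite horizons.
Both works concern an asset worth either $0$ or $1$, quoted by a market maker who exactly breaks even.
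Our purpose is to remove these two restrictions and to sharpen the bound.

In physics, a measurement allows work to be drawn from a single heat bath, but on average no more than the temperature times the information acquired \cite{IT}.
The market version proved in \cite{Carmier} can be phrased as follows.
\begin{itquote}
If the asset value $Y$ is $0$ or $1$ and the market maker breaks even, the gain $G_n$ of the informed traders and the orders $X_{1:n}$ satisfy $\E[G_n]\leq TI(Y;X_{1:n})$, where the temperature $T$ depends only on the fraction $\nu$ of informed traders.
\end{itquote}
Its proof uses the fact that a belief about a binary asset is a single number, in terms of which everything is explicit.
For a general asset the belief is a whole distribution, the quotes solve fixed-point equations, and an informed trader may prefer not to trade.

Our first result is that $\E[G_n]\leq T\big(I(Y;X_{1:n})-\frac53\nu^2\,\V[m_n]\big)$ for every $Y\in[0,1]$, provided the market maker expects no loss on either quote. Here $m_n$ is the public estimate of $Y$.
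The same argument covers values that change over time. Changing values and market makers who demand a premium were both raised as open directions in \cite{Carmier}.

A continuous asset value has infinite Shannon entropy, so mutual information does not control the total gain in that case.
Our second result replaces it by the information on the events $\{Y>y\}$, integrated over $y$.
This gives upper and lower bounds on the gain for every integrable $Y$ under break-even quotes, and an exact criterion for the total gain to be finite.

For general values of finite variance, the variance argument of Glosten and Milgrom \cite{GM} bounds the expected cumulated break-even spread by a multiple of $\sqrt n$. In the model considered here, our bound is uniform in $n$.
Observed periods without trade appear in \cite{EO}, and non-binary beliefs are used in \cite{Das}.
The recent paper \cite{Nakamura} discusses the bounds of \cite{Touzo,Carmier} in connection with noisy observation of orders, again for a binary asset.
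The entropy that arises below is the cumulative paired entropy of \cite{Klein}, built on \cite{Rao,DCL}.
Following a posterior through its distribution function is also a familiar device in the analysis of probabilistic bisection \cite{WFH}.
The reduction to a single step by the chain rule is taken from \cite{Carmier}.

Section \ref{sec:result} defines the model and states the results.
Section \ref{sec:proof} proves the inequalities; its main steps are a comparison with a binary asset in subsection \ref{subsec:compare} and a threshold-by-threshold estimate in subsection \ref{subsec:cumul}.
Section \ref{sec:opt} establishes the optimality claims and gives some numerical values.
Section \ref{sec:Concl} lists what remains open.

\section{Notations and main results}
\label{sec:result}

Fix $0<\nu<1$ and let $h(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms. We use throughout
\be
q=\frac{1+\nu}{2},\qquad r=\frac{1-\nu}{2},\qquad T=\Big(q\log\frac qr\Big)^{-1},\qquad C=\log2-h(q)\;.
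\ee
Thus $q+r=1$ and $q-r=\nu$. The constant $T$ is the temperature of \cite{Touzo}, and $C$ is the capacity of the binary symmetric channel with error probability $r$. As $\nu\to0$, $T\sim1/\nu$ and $C\sim\nu^2/2$.

The asset value $Y$ is an integrable real random variable.
At step $i$ the market maker posts real quotes $b_i\leq a_i$, which are functions of the past orders $X_{1:i-1}$.
A trader then arrives. He is informed ($U_i=1$) with probability $\nu$, and is a noise trader ($U_i=0$) otherwise.
A noise trader buys ($X_i=+$) or sells ($X_i=-$) according to a fair coin.
An informed trader buys if $Y>a_i$, sells if $Y<b_i$, and otherwise passes ($X_i=0$).
The types, the coins and $Y$ are independent. The market maker observes $X_i$, including passes.
The informed gain and the public estimate are
\be
G_n=\sum_{i=1}^n\mu_i,\qquad \mu_i=U_i\big((Y-a_i)_++(b_i-Y)_+\big),\qquad m_n=\E[Y|X_{1:n}]\;.
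\ee
We call the quotes \textit{viable} if at every step
\be
\label{eq:viable}
a_i\geq\E[Y|X_{1:i-1},X_i=+],\qquad b_i\leq\E[Y|X_{1:i-1},X_i=-]\;,
\ee
and \textit{competitive} if both are equalities.
Competitive quotes exist and are unique (subsection \ref{subsec:Bayes}). Viable quotes may include any nonnegative markup or risk premium.
For a non-constant $Y\in\{0,1\}$ and competitive quotes, nobody passes and the model is that of \cite{Touzo,Carmier}.

\begin{theorem}
\label{th1}
Let $Y$ have any distribution on $[0,1]$ and let the quotes be viable. Then for all $n\geq1$
\be
\label{eq:main}
\boxed{\;\E[G_n]\leq T\Big(I(Y;X_{1:n})-\frac53\,\nu^2\,\V[m_n]\Big)\;}
\ee
If $Y\in\{0,1\}$ and the quotes are competitive, then also
\be
\label{eq:reverse}
\E[G_n]\geq T\Big(I(Y;X_{1:n})-\frac53\,\frac{\nu^2}{1-\nu^2}\,\V[m_n]\Big)\;.
\ee
In Eq.~(\ref{eq:main}), $T$ cannot be lowered for any $\nu$ and $n$, and $5/3$ cannot be replaced by a larger number independent of $\nu$.
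\end{theorem}

The theorem of \cite{Carmier} is the binary competitive case of Eq.~(\ref{eq:main}) without the variance term.
In that case Theorem \ref{th1} determines the dissipation $TI(Y;X_{1:n})-\E[G_n]$ within a factor $1-\nu^2$, for every prior and horizon.
Because the prior is arbitrary, the asset value may also move.

\begin{corollary}
\label{cor1}
At step $i$, replace $Y$ by a valuation $Y_i\in[0,1]$ in the trading rule, in $\mu_i$ and in Eq.~(\ref{eq:viable}).
Assume that the type and the coin of step $i$ are independent of $(Y_{1:i},X_{1:i-1})$. For viable quotes,
\be
\E[G_n]\leq T\sum_{i=1}^nI(Y_i;X_i|X_{1:i-1})\;.
\ee
\end{corollary}
\begin{proof}
Apply Eq.~(\ref{eq:main}) with $n=1$ to the law of $Y_i$ given $X_{1:i-1}$, then average and sum over $i$.
\end{proof}

The sum is the directed information \cite{Massey} from valuations to orders.
Partial information is included, since $Y_i$ may be the conditional expectation of a terminal value given what the $i$th trader knows.

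We return to a fixed $Y$, now possibly unbounded. Let $Z_y=\one_{\{Y>y\}}$, and define the \textit{cumulative information} and the \textit{cumulative entropy} by
\be
J_n=\int_{\mathbb R}I(Z_y;X_{1:n})\,dy,\qquad \cH(Y)=\int_{\mathbb R}h\big(\Prob(Y>y)\big)\,dy\;.
\ee
Like the gain, both scale linearly with $Y$. For $Y\in\{0,1\}$ they reduce to $I(Y;X_{1:n})$ and $H(Y)$.

\begin{theorem}
\label{th2}
Let $Y$ be integrable and let the quotes be viable. Then for all $n\geq1$
\be
\boxed{\;\E[G_n]\leq T_+J_n\;}\qquad\text{where}\qquad
T_+=\begin{cases} r\nu/(qC) & \text{if }\nu\leq1/2,\\ \nu/C & \text{if }\nu>1/2.\end{cases}
\ee
For each $\nu\leq1/2$, no smaller constant is valid for all priors and horizons, even with competitive quotes.
For competitive quotes and every $\nu$,
\be
\E[G_n]\geq T_-J_n,\qquad T_-=\Big(\frac1{\nu T}+\frac{\nu\log2}{r}\Big)^{-1}.
\ee
\end{theorem}

As $\nu\to0$ we have $T_+\sim2T$ but $T_-\to1$.
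This gap is caused by passes, which reveal information without producing any gain.
To see this, consider the \textit{market without passes}, in which an informed trader must submit the better of the two orders.
He buys if $Y$ is above the midquote $c_i=(a_i+b_i)/2$ and sells if it is below, so that $\mu_i=U_i\max(Y-a_i,b_i-Y)$.
Ties are broken by an independent coin whose bias is a function of the past orders.
For a binary asset and competitive quotes this is again the model of \cite{Touzo,Carmier}.
Define, for $|x|<1$,
\be
\label{eq:phi}
\varphi_\gamma(x)=-\frac12\log(1-x^2)-\gamma x\artanh x=\sum_{k\geq1}\Big(\frac1{2k}-\frac{\gamma}{2k-1}\Big)x^{2k}\;.
\ee
The series shows that $\varphi_\gamma\geq0$ when $\gamma\leq1/2$.

\begin{theorem}
\label{th3}
In the market without passes, let $Y$ be integrable and let the quotes be competitive. Then for all $n\geq1$
\be
T_0J_n\leq\E[G_n]\leq T_1J_n,\qquad T_0=\frac{r\nu}{C},\qquad T_1=\frac{2r\nu}{C+\min_{|x|\leq\nu}\varphi_{\nu^2}(x)}\;.
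\ee
For every $\nu$, these are the best constants valid for all priors, competitive quotes and horizons. If $\nu\leq1/\sqrt2$, then $T_1=2T_0$.
\end{theorem}

Note that $T_0\sim T$ as $\nu\to0$.
We finally let the horizon go to infinity and write $\E[G]=\lim_n\E[G_n]$.

\begin{corollary}
\label{cor2}
Let $Y$ be integrable. For viable quotes, $\E[G]\leq T_+\cH(Y)$.
For competitive quotes, $\E[G]\geq T_-\cH(Y)$, while $T_0\cH(Y)\leq\E[G]\leq T_1\cH(Y)$ in the market without passes.
In both markets, under competitive quotes,
\be
\E[G]<\infty\quad\Longleftrightarrow\quad\E\big[|Y|\log(1+|Y|)\big]<\infty\;.
\ee
\end{corollary}
\begin{proof}
The upper bounds follow from $J_n\leq\cH(Y)$. For the lower bounds we show that $J_n\to\cH(Y)$ under competitive quotes.
Let $s_i=a_i-b_i$. In both markets, $b_i\leq m_{i-1}\leq a_i$ and $\E[\mu_i|X_{1:i-1}]=rs_i$ (subsections \ref{subsec:Bayes} and \ref{subsec:nopass}). Hence
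\be
\E\big[|Y-m_{i-1}|\,\big|\,X_{1:i-1}\big]\leq s_i+\frac1\nu\E[\mu_i|X_{1:i-1}]=\frac q\nu\,s_i\;.
\ee
A buy moves the estimate to $a_i$ and a sell moves it to $b_i$. Each has conditional probability at least $r$, so $\E|m_i-m_{i-1}|\geq r\E[s_i]$.
The martingale $(m_i)$ converges in $L^1$. Therefore $\E[s_i]\to0$, and $m_i\to Y$ in $L^1$.
Thus $Y$ is almost surely a function of the order sequence, and $I(Z_y;X_{1:n})$ increases to $H(Z_y)$ for every $y$. Monotone convergence gives $J_n\to\cH(Y)$.

It remains to decide when $\cH(Y)$ is finite, and we may assume $\E|Y|>0$. For $y\geq1$ and $S=\Prob(Y>y)$,
\be
S\log\frac{y}{\E|Y|}\leq S\log\frac1S\leq h(S)\leq S\log\frac1S+S\leq2S\log y+\frac1{y^2}+S\;.
\ee
The first step is Markov's inequality, and the last is $\log w\leq w$ with $w=1/(Sy^2)$.
So the upper tail contributes a finite amount to $\cH(Y)$ exactly when $\int_1^\infty\Prob(Y>y)\log y\,dy<\infty$, that is, when $\E[Y_+\log(1+Y_+)]<\infty$. The lower tail is symmetric.
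\end{proof}

\section{Proof}
\label{sec:proof}

The three theorems follow from statements about a single step.
Drop the time index and write
\be
g=\E[\mu],\qquad v=\V\big[\E[Y|X]\big],\qquad J=\int_{\mathbb R}I(Z_y;X)\,dy\;.
\ee

\begin{lemma}[L1]
\label{l1}
For $Y\in[0,1]$ and viable quotes, $I(Y;X)-g/T\geq\frac53\nu^2v$.
For $Y\in\{0,1\}$ and competitive quotes, $I(Y;X)-g/T\leq\frac53\nu^2v/(1-\nu^2)$.
\end{lemma}

\begin{lemma}[L2]
\label{l2}
For integrable $Y$ and viable quotes, $g\leq T_+J$. For competitive quotes, $g\geq T_-J$.
\end{lemma}

\begin{lemma}[L3]
\label{l3}
In the market without passes, for integrable $Y$ and competitive quotes, $T_0J\leq g\leq T_1J$.
\end{lemma}

Given a history of positive probability, the next step is a first step whose prior is the current posterior. This posterior is integrable and is carried by any set that carries the prior.
We apply the lemmas to it, average over histories and sum over steps.
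The chain rule \cite{Cover} and, for bounded $Y$, the orthogonality of martingale increments give
\be
I(W;X_{1:n})=\sum_{i=1}^nI(W;X_i|X_{1:i-1})\quad(W=Y\text{ or }Z_y),\qquad \V[m_n]=\sum_{i=1}^n\E\big[\V[m_i|X_{1:i-1}]\big]\;.
\ee
This proves all the inequalities in Theorems \ref{th1}--\ref{th3}.

The lemmas are trivial for constant $Y$, which we exclude from now on.
We write $D(\cdot\|\cdot)$ for relative entropy, identifying a number in $[0,1]$ with the corresponding Bernoulli law. We also set $B=\one_{\{X=+\}}$.

\subsection{Bayesian inference}
\label{subsec:Bayes}

Let $m=\E[Y]$, $s=a-b$, and
\be
p_+=\Prob(Y>a),\qquad p_-=\Prob(Y<b),\qquad d_+=\E(Y-a)_+,\qquad d_-=\E(b-Y)_+\;.
\ee
Then $g=\nu(d_++d_-)$, and the orders $\pm$ have probabilities $z_\pm=r+\nu p_\pm$.
Since $\Prob(X=+|Y)=r+\nu\one_{\{Y>a\}}$, we have $\E[(a-Y)B]=r(a-m)-\nu d_+$, and similarly for sells.
Viability is therefore equivalent to
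\be
\label{eq:viab1}
\nu d_+\leq r(a-m),\qquad \nu d_-\leq r(m-b)\;.
\ee
In particular $b\leq m\leq a$, and $s>0$ because $Y$ is not constant.
The function $a\mapsto r(a-m)-\nu\E(Y-a)_+$ is continuous, strictly increasing, negative at $m$ and unbounded above.
It has exactly one zero, the competitive ask. The bid is treated in the same way.

\begin{proposition}[P1]
\label{p1}
For viable quotes let $u=\frac1s\int_b^a\Prob(Y>y)\,dy$. Then $p_+\leq u\leq1-p_-$ and
\be
\label{eq:cone}
qd_+-rd_-\leq rs(1-u),\qquad qd_--rd_+\leq rsu\;.
\ee
Moreover $g\leq rs$, with equality for competitive quotes.
\end{proposition}
\begin{proof}
For $b<y<a$ we have $p_+\leq\Prob(Y>y)\leq1-p_-$.
Taking expectations in $Y=b+(Y-a)_+-(b-Y)_++\int_b^aZ_y\,dy$ gives
\be
m-b=su+d_+-d_-,\qquad a-m=s(1-u)-d_++d_-\;.
\ee
Substituting in Eq.~(\ref{eq:viab1}) yields Eq.~(\ref{eq:cone}). Adding the two inequalities of Eq.~(\ref{eq:viab1}) yields the last claim.
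\end{proof}

\subsection{Entropic inequality}
\label{subsec:entropy}

Let $Y$ be Bernoulli with parameter $\theta\in(0,1)$ and let the quotes be competitive. Put
\be
z=r+\nu\theta,\qquad t=z(1-z),\qquad t_0=qr,\qquad\text{so that}\quad t-t_0=\nu^2\theta(1-\theta)\;.
\ee
The quotes are $a=q\theta/z$ and $b=r\theta/(1-z)$. The spread, gain, variance and information are then (compare \cite{Carmier})
\be
\label{eq:binary}
s_\theta=\frac{\nu\theta(1-\theta)}{t}=\frac{t-t_0}{\nu t},\qquad g_\theta=rs_\theta,\qquad v_\theta=ts_\theta^2,\qquad I_\theta=h(z)-h(q)\;.
\ee

\begin{proposition}[P2]
\label{p2}
For all $\theta\in(0,1)$,
\be
\label{eq:diss}
\frac53\nu^2v_\theta\leq I_\theta-\frac{g_\theta}T\leq\frac53\frac{\nu^2}{1-\nu^2}v_\theta
\ee
and
\be
\label{eq:Ibounds}
4\theta(1-\theta)C\leq I_\theta\leq\frac C\nu\,s_\theta\;.
\ee
\end{proposition}
\begin{proof}
Define $\eta$ on $[t_0,1/4]$ by $\eta(z(1-z))=h(z)$, and let $M(t)=t\eta(t)$.
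With $x=2z-1$ we have $t=(1-x^2)/4$ and $|x|\leq\nu$. Differentiation gives
\be
\eta'(t)=\frac{2\artanh x}{x},\qquad
M''(t)=\frac{(1+3x^2)\artanh x-x}{x^3}=\sum_{k\geq0}\Big(\frac3{2k+1}+\frac1{2k+3}\Big)x^{2k}\;.
\ee
The coefficients are positive and decrease from $10/3$. Hence $\frac{10}3\leq M''\leq\frac{10}{3(1-\nu^2)}$.
Next, $t_0\eta'(t_0)=qr\log(q/r)/\nu=r/(\nu T)$, so that
\be
t\Big(I_\theta-\frac{g_\theta}T\Big)=t\big(\eta(t)-\eta(t_0)\big)-t_0\eta'(t_0)(t-t_0)=M(t)-M(t_0)-M'(t_0)(t-t_0)\;.
\ee
Taylor's formula and $(t-t_0)^2=\nu^2tv_\theta$ prove Eq.~(\ref{eq:diss}).

Since $\eta'$ increases with $|x|$, the function $\eta$ is concave. Thus $I_\theta\geq C(t-t_0)/(\frac14-t_0)=4\theta(1-\theta)C$. Finally,
\be
\frac{I_\theta}{s_\theta}=\nu\Big(\frac{M(t)-M(t_0)}{t-t_0}-\eta(t_0)\Big)
\ee
increases with $t$ because $M$ is convex, and it equals $C/\nu$ at $t=1/4$.
\end{proof}

We also record an identity, obtained by expanding the logarithms. For $\alpha\in[0,1]$, $z\in(0,1)$ and $x=2z-1$,
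\be
\label{eq:mix}
\alpha D(q\|z)+(1-\alpha)D(r\|z)=C-\frac12\log(1-x^2)-\nu(2\alpha-1)\artanh x\;.
\ee
For fixed $\alpha\in(0,1)$ this quantity is smallest at $z=r+\nu\alpha$, where it equals $I_\alpha$.

\subsection{Comparison with a binary asset}
\label{subsec:compare}

We compare a general asset with the binary one obtained by merging the informed traders who pass with those on the less popular side.

\begin{proposition}[P3]
\label{p3}
Let $Y\in[0,1]$ and let the quotes be viable. Suppose that $\theta=p_+$ is positive and that $p_-\leq p_+$. Then $\theta<1$ and $g\leq g_\theta$.
\end{proposition}
\begin{proof}
We have $\theta<1$ because $a\geq m$, and $a<1$ because $\theta>0$.
Raising a negative bid to $0$ changes neither the orders nor the gain, and it preserves Eq.~(\ref{eq:viab1}). So assume $b\geq0$.
Let $\rho=\min(\theta,1-\theta)$, so that $p_-\leq\rho$. Then $d_+\leq\theta(1-a)$ and $d_-\leq\rho b$, whence
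\be
\label{eq:room}
1\geq s+\frac{d_+}\theta+\frac{d_-}\rho\;.
\ee
Let $z=r+\nu\theta$ and $t=z(1-z)$. By Eq.~(\ref{eq:binary}), it suffices to show that the right-hand side is at least $\kappa(d_++d_-)$, where
\be
\kappa=\frac{t}{r\theta(1-\theta)}=\frac q\theta+\frac q{1-\theta}+\frac{\nu^2}r\;.
\ee
Since $u\geq\theta$, Proposition \ref{p1} provides two lower bounds on the spread:
\be
\label{eq:twos}
s\geq\frac\nu r(d_++d_-),\qquad s\geq\frac{qd_+-rd_-}{r(1-\theta)}\;.
\ee
If $\theta\leq1/2$, then $\rho=\theta$ and the first bound is enough, because
\be
\frac\nu r+\frac1\theta-\kappa=2\nu+\frac r\theta-\frac q{1-\theta}\geq2\nu+2r-2q=0\;.
\ee
If $\theta>1/2$, let $\lambda=r(2\theta-1)/\theta\in(0,1)$, so that $1-\lambda=z/\theta$.
Combine the two bounds of Eq.~(\ref{eq:twos}) with weights $1-\lambda$ and $\lambda$, and insert the result in Eq.~(\ref{eq:room}).
The coefficient of $d_-$ is
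\be
(1-\lambda)\Big(\frac\nu r+\frac1{1-\theta}\Big)=\frac z\theta\cdot\frac{1-z}{r(1-\theta)}=\kappa\;.
\ee
The coefficient of $d_+$ differs from it by $\frac{\lambda}{r(1-\theta)}+\frac1\theta-\frac1{1-\theta}=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
The second claim is part of Eq.~(\ref{eq:diss}).
For the first, the symmetry $Y\mapsto1-Y$ allows us to assume $p_-\leq p_+=\theta$.
If $\theta=0$, then $X$ is independent of $Y$ and all terms vanish.
Otherwise $g\leq g_\theta$ by Proposition \ref{p3}.
From $\Prob(B=1|Y)=r+\nu\one_{\{Y>a\}}$ we get $I(Y;B)=I_\theta$ and
\be
\V\big[\E[Y|B]\big]=\frac{\Cov(Y,B)^2}{t}=\frac{\nu^2\theta^2(1-\theta)^2}{t}\big(\E[Y|Y>a]-\E[Y|Y\leq a]\big)^2\leq v_\theta\;.
\ee
Let $w=\E\big[(\E[Y|X]-\E[Y|B])^2\big]$. As $B$ is a function of $X$, we have $v\leq v_\theta+w$.
The means of two laws on $[0,1]$ differ by at most their total variation distance. Pinsker's inequality \cite{Cover} therefore gives
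\be
I(Y;X|B)=\E\big[D(P_{Y|X}\|P_{Y|B})\big]\geq2w\;.
\ee
Using Eq.~(\ref{eq:diss}) and $\frac53\nu^2\leq2$, we conclude that
\[
I(Y;X)\geq I_\theta+2w\geq\frac{g_\theta}T+\frac53\nu^2(v_\theta+w)\geq\frac gT+\frac53\nu^2v\;.\qedhere
\]
\end{proof}

\subsection{Cumulative information}
\label{subsec:cumul}

Let $Y$ be integrable and the quotes viable. We shall repeatedly use that, for a binary variable $Z$,
\be
\label{eq:radius}
I(Z;X)=\sum_{j}\Prob(Z=j)D(P_{X|Z=j}\|P_X)=\min_P\sum_j\Prob(Z=j)D(P_{X|Z=j}\|P)\;.
\ee
For $y>a$, the law of $X$ on $(+,-,0)$ given $Z_y=1$ is $(q,r,0)$. For $y<b$, its law given $Z_y=0$ is $(r,q,0)$.
The relative entropies of these two laws with respect to $P_X$ are
\be
K_+=q\log\frac q{z_+}+r\log\frac r{z_-},\qquad K_-=r\log\frac r{z_+}+q\log\frac q{z_-}\;.
\ee
Keeping one term in Eq.~(\ref{eq:radius}), we see that thresholds outside $[b,a]$ contribute at least $d_+K_++d_-K_-$ to $J$.
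For the remaining thresholds, let $R$ be uniform on $(b,a)$ and independent of $(Y,X)$. Set $Z=\one_{\{Y>R\}}$, so that $\Prob(Z=1)=u$.
These thresholds contribute $sI(Z;X|R)=sI(Z,R;X)\geq sI(Z;X)$. Hence
\be
\label{eq:Jlow}
J\geq d_+K_++d_-K_-+sI(Z;X)\;.
\ee

\begin{proposition}[P4]
\label{p4}
If $\nu\leq1/2$, then $J\geq(qC/r)(d_++d_-)$.
\end{proposition}
\begin{proof}
Regard $K_\pm$, $u$ and $I(Z;X)$ as fixed numbers, and consider the affine function
\be
\Lambda(\alpha,\beta)=\alpha K_++\beta K_-+I(Z;X)-\frac{qC}r(\alpha+\beta)\;.
\ee
By Eq.~(\ref{eq:Jlow}) it is enough to prove $\Lambda(d_+/s,d_-/s)\geq0$.
Put $z=r+\nu u$. By Eq.~(\ref{eq:cone}), the point $(d_+/s,d_-/s)$ lies in the quadrilateral with vertices
\be
(0,0),\qquad\Big(\frac{r(1-u)}q,0\Big),\qquad\Big(0,\frac{ru}q\Big),\qquad\Big(\frac{r(1-z)}\nu,\frac{rz}\nu\Big)\;.
\ee
We check that $\Lambda\geq0$ at each vertex. This is clear at the first.

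\textit{Second and third vertices.}
Data processing from $X$ to $B$ gives $K_+\geq D(q\|z_+)$.
Since $Z=0$ implies $Y<a$, we have $\Prob(B=1|Z=0)=r$, and therefore $I(Z;X)\geq(1-u)D(r\|z_+)$.
At the second vertex,
\be
\Lambda\geq\frac{1-u}q\big(rD(q\|z_+)+qD(r\|z_+)-qC\big)\geq\frac{1-u}q(I_r-qC)\geq(1-u)(4r-1)C\geq0\;.
\ee
Here we used the remark after Eq.~(\ref{eq:mix}), then Eq.~(\ref{eq:Ibounds}) with $\theta=r$, and finally $r\geq1/4$.
The third vertex is symmetric.

\textit{Fourth vertex.} We must show that
\be
\label{eq:fourth}
\frac r\nu\big((1-z)K_++zK_-\big)+I(Z;X)\geq\frac{qC}\nu\;.
\ee
Let $\delta_+=\nu(u-p_+)$ and $\delta_-=\nu(1-u-p_-)$. Both are nonnegative, and $z_+=z-\delta_+$, $z_-=1-z-\delta_-$.
The convexity of $-\log$ gives
\be
\label{eq:Klow}
K_+\geq D(q\|z)+\frac{q\delta_+}z+\frac{r\delta_-}{1-z},\qquad K_-\geq D(r\|z)+\frac{r\delta_+}z+\frac{q\delta_-}{1-z}\;.
\ee
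The left table below is the joint law of $(Z,X)$, and the right table defines a function $f(Z,X)$.
\[
\begin{array}{c|ccc}
 & + & - & 0\\ \hline
Z=1\; & \;qu-\delta_+\; & ru & \delta_+\\
Z=0\; & r(1-u) & \;q(1-u)-\delta_-\; & \delta_-
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 & + & - & 0\\ \hline
Z=1\; & \;q/z\; & \;r/(1-z)\; & 1\\
Z=0\; & r/z & q/(1-z) & 1
\end{array}
\]
In each column, $uf(1,\cdot)+(1-u)f(0,\cdot)=1$. So $I(Z;X)-\E[\log f(Z,X)]$ is an average of relative entropies and is nonnegative; this is the usual variational bound \cite{BA}. It reads
\be
\label{eq:Ilow}
I(Z;X)\geq h(z)-h(q)-\delta_+\log\frac qz-\delta_-\log\frac q{1-z}\;.
\ee
Insert Eqs.~(\ref{eq:Klow}) and (\ref{eq:Ilow}) in the left-hand side of Eq.~(\ref{eq:fourth}).
The coefficients of $\delta_+$ and $\delta_-$ are $\frac r\nu\xi-r-\log\xi$, with $\xi=q/z$ and $\xi=q/(1-z)$ respectively.
In both cases $\xi\geq1$, and $\nu\leq1/2$ implies
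\be
\frac r\nu\xi-r-\log\xi\geq r(2\xi-1)-\log\xi\geq\frac\xi2-\frac14-\log\xi\geq\frac34-\log2>0\;.
\ee
We may thus discard the terms in $\delta_\pm$.
Let $x=2z-1=\nu(2u-1)$. By Eq.~(\ref{eq:mix}) with $\alpha=1-z$ and with $\alpha=u$, what remains is
\be
\frac r\nu\big(C+\varphi_{-\nu}(x)\big)+C+\varphi_1(x)=\frac q\nu\big(C+\varphi_\nu(x)\big)\;.
\ee
This is at least $qC/\nu$, by Eq.~(\ref{eq:phi}) and $\nu\leq1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Proposition \ref{p4} is the upper bound for $\nu\leq1/2$.
For the other values of $\nu$ we show that $J\geq C(d_++d_-)$.
If $z_+$ and $z_-$ are both at most $1/2$, then $K_\pm\geq C$ and Eq.~(\ref{eq:Jlow}) suffices.
Otherwise, assume by symmetry that $z_+>1/2$.
We have $I(Z_y;B)\geq\Prob(Y>y)D(q\|z_+)$ for $y>a$, and $I(Z_y;B)\geq\Prob(Y\leq y)D(r\|z_+)$ for $y<a$.
With $d'=\E(a-Y)_+$, integration gives
\be
J\geq d_+\big(D(q\|z_+)+D(r\|z_+)\big)+(d'-d_+)D(r\|z_+)\;.
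\ee
The first bracket is at least $2C$ by Eq.~(\ref{eq:mix}), and $D(r\|z_+)\geq D(r\|\frac12)=C$.
Also $d'-d_+=a-m\geq0$ and $d'\geq d_-$. Hence $J\geq C(d_++d')\geq C(d_++d_-)$.

For the lower bound, take $y>a$ and choose $P=P_{X|Z_y=0}$ in Eq.~(\ref{eq:radius}).
This law gives probability at least $r$ to each of $+$ and $-$, so $I(Z_y;X)\leq\Prob(Y>y)\,q\log(q/r)=\Prob(Y>y)/T$.
Likewise $I(Z_y;X)\leq\Prob(Y\leq y)/T$ for $y<b$.
For every $y$, the independence of the type $U$ and $Z_y$ gives $I(Z_y;X)\leq I(Z_y;X|U)\leq\nu\log2$. Therefore
\be
J\leq\frac{d_++d_-}T+s\nu\log2\;.
\ee
For competitive quotes, $d_++d_-=g/\nu$ and $s=g/r$, so the right-hand side is $g/T_-$.
\end{proof}

\subsection{The market without passes}
\label{subsec:nopass}

Competitive quotes exist in this market too.
For $\theta\in[0,1]$, let the informed trader buy on the top fraction $\theta$ of the law of $Y$, randomizing at an atom if necessary, and sell otherwise.
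The midpoint of $\E[Y|X=+]$ and $\E[Y|X=-]$ is continuous in $\theta$ and equals $m$ at both ends.
The cutoff between buying and selling, with its jumps filled in, decreases from above $m$ to below $m$. The two curves must meet.
Uniqueness is not needed below.

\begin{proof}[Proof of Lemma \ref{l3}]
Translate $Y$ so that $a=-b=s/2$. Write $\Prob(X=+)=z=r+\nu\theta$, $t=z(1-z)$ and $x=2z-1$.
If $\theta$ were $0$ or $1$, the order would be independent of $Y$. Then $a=b=m=0$ while $Y$ has constant sign, which forces $Y$ to be constant.
So $0<\theta<1$ and $|x|<\nu$.
With $e_\pm=\E(\pm Y)_+$, the break-even conditions are
\be
\label{eq:even}
\frac{zs}2=qe_+-re_-,\qquad\frac{(1-z)s}2=qe_--re_+\;.
\ee
Their sum and difference give $s=2\nu(e_++e_-)$ and $e_+-e_-=\nu x(e_++e_-)$. It follows that
\be
g=\nu\Big(e_++e_--\frac s2\Big)=rs=2r\nu(e_++e_-)\;.
\ee
Keep one term of Eq.~(\ref{eq:radius}) for each $y\neq0$, and apply Eq.~(\ref{eq:mix}) with $\alpha=(1+\nu x)/2$. This gives
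\be
J\geq e_+D(q\|z)+e_-D(r\|z)=(e_++e_-)\big(C+\varphi_{\nu^2}(x)\big)\;.
\ee
Eq.~(\ref{eq:mix}) also shows that $C+\varphi_{\nu^2}$ is positive on $[-\nu,\nu]$. This proves $g\leq T_1J$.

For the lower bound, fix $y$ such that $Z_y$ is not constant, and let $\beta_j=\Prob(B=1|Z_y=j)$.
The probability of a buy is nondecreasing in $Y$, so $r\leq\beta_0\leq z\leq\beta_1\leq q$. Moreover
\be
\Cov(Z_y,B)=\Prob(Z_y=1)(\beta_1-z)=\Prob(Z_y=0)(z-\beta_0)\;.
\ee
As $D(\cdot\|z)$ is convex and vanishes at $z$, Eq.~(\ref{eq:radius}) yields
\be
I(Z_y;X)\leq\Cov(Z_y,B)\Big(\frac{D(q\|z)}{q-z}+\frac{D(r\|z)}{z-r}\Big)=\frac{\Cov(Z_y,B)}t\,\frac{I_\theta}{s_\theta}\;.
\ee
The equality uses $q-z=\nu(1-\theta)$, $z-r=\nu\theta$ and $I_\theta=\theta D(q\|z)+(1-\theta)D(r\|z)$.
Now $\Cov(Z_y,B)/t=\Prob(Y>y|X=+)-\Prob(Y>y|X=-)$, whose integral over $y$ is $a-b=s$.
By Eq.~(\ref{eq:Ibounds}), $J\leq sC/\nu=g/T_0$.
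\end{proof}

\section{Optimality and numerical values}
\label{sec:opt}

\subsection{Binary assets}

Let $Y$ be Bernoulli with parameter $\theta$ and let the quotes be competitive.
For fixed $n$ and $\nu$, Bayes' rule gives $m_n\leq(q/r)^n\theta$, so $\V[m_n]=O(\theta^2)$ as $\theta\to0$.
On the other hand, $I(Y;X_{1:n})\geq I_\theta\geq4\theta(1-\theta)C$.
Eqs.~(\ref{eq:main}) and (\ref{eq:reverse}) then show that $\E[G_n]/I(Y;X_{1:n})\to T$, so $T$ cannot be lowered.

Since $\V[m_n]>0$, Eq.~(\ref{eq:reverse}) also shows that any admissible replacement for $5/3$ is at most $5/(3(1-\nu^2))$. Letting $\nu\to0$ completes the proof of Theorem \ref{th1}.

For $\theta=1/2$ and $n=1$ we have $g=r\nu$ and $J=C$. Hence the constant $T_0$ of Theorem \ref{th3} is attained.

\subsection{Assets with rare large values}

The upper constants are approached when the gain comes from rare events that hardly affect the order flow.
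Fix $\theta\in(0,1)$, $\ell\geq0$ and $A_\pm>0$. For small $\varepsilon>0$, let $Y$ take the values
\be
-\ell-L_-,\quad-\ell-\varepsilon,\quad\ell+\varepsilon,\quad\ell+L_+
\qquad\text{with probabilities}\qquad
\varepsilon,\quad1-\theta-\varepsilon,\quad\theta-\varepsilon,\quad\varepsilon\;.
\ee
Choose $L_\pm$ so that $\E(\pm Y-\ell)_+=A_\pm$. Then $\varepsilon L_\pm\to A_\pm$ as $\varepsilon\to0$.
Suppose that the informed trader buys when $Y>0$ and sells when $Y<0$, and let $z=r+\nu\theta$.

Each threshold with $|y|<\ell+\varepsilon$ has $I(Z_y;X)=I_\theta$.
For $\ell+\varepsilon<y<\ell+L_+$ we have $\Prob(B=1|Z_y=0)=z+O(\varepsilon)$, so Eq.~(\ref{eq:radius}) gives $I(Z_y;X)=\varepsilon D(q\|z)+O(\varepsilon^2)$.
The negative side is similar. Therefore
\be
\label{eq:limit}
J\longrightarrow2\ell I_\theta+A_+D(q\|z)+A_-D(r\|z)\qquad(\varepsilon\to0)\;.
\ee

For Theorem \ref{th2}, take $\theta=1/2$, $\ell=1$ and $A_\pm=r/\nu$.
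By Eq.~(\ref{eq:viab1}) the competitive quotes are $\pm1$, so the informed trader does behave as supposed.
Then $g=2r$ and $J\to2qC/\nu$. Thus $g/J\to r\nu/(qC)$, which proves that $T_+$ is optimal for $\nu\leq1/2$.

For Theorem \ref{th3}, take any $\theta$, $\ell=0$ and $A_\pm=(1\pm\nu x)/2$, where $x=\nu(2\theta-1)$.
The quotes $\pm\nu$ satisfy Eq.~(\ref{eq:even}), so they are competitive.
Then $g=2r\nu$ and $J\to C+\varphi_{\nu^2}(x)$. As $x$ ranges over $(-\nu,\nu)$, the constant $T_1$ is optimal.

\subsection{Numerical values}

Take $\nu=0.2$, the value used in the simulations of \cite{Carmier}.
For a fair binary asset with competitive quotes and infinite horizon, the bounds of \cite{Touzo,Carmier} give $\E[G]\leq T\log2\approx2.849$.
Since $\V[m_n]\to1/4$, Theorem \ref{th1} gives
\be
2.777\leq\E[G]\leq2.781\;.
\ee
This agrees with the value $2.780$ obtained from the exact series in Eq.~(41) of \cite{Touzo}.

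For $Y$ uniform on $[0,1]$ the Shannon entropy is infinite, but $\cH(Y)=1/2$. Corollary \ref{cor2} gives $\E[G]\leq3.32$ for all viable quotes.

More generally, let $Y$ have variance $\sigma^2$ and quantile function $Q$.
Then $\cH(Y)=\int_0^1Q(p)\log\frac p{1-p}\,dp\leq\pi\sigma/\sqrt3$ by the Cauchy-Schwarz inequality, a known bound \cite{Klein}.
Pinsker's inequality gives $C\geq\nu^2/2$, hence $T_+\leq2/\nu$. For every $\nu$ and all viable quotes we obtain
\be
\E[G]\leq\frac{2\pi}{\sqrt3}\,\frac\sigma\nu\;.
\ee

\section{Discussion}
\label{sec:Concl}

The temperature of \cite{Touzo}, although derived from the order statistics of a binary asset, bounds the expected gain per unit of revealed information for every asset in $[0,1]$ and every viable market maker.
For unbounded or continuous values under competitive quotes, the cumulative entropy determines the total expected gain up to factors that depend only on $\nu$.
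The inequalities depend on one another as follows:
\be
P1\Rightarrow P3,\qquad(P2,P3)\Rightarrow L1\Rightarrow\text{Theorem \ref{th1}}\Rightarrow\text{Corollary \ref{cor1}},
\ee
\be
(P1,P2)\Rightarrow P4\Rightarrow L2\Rightarrow\text{Theorem \ref{th2}},\qquad P2\Rightarrow L3\Rightarrow\text{Theorem \ref{th3}},
\ee
and Theorems \ref{th2} and \ref{th3} give Corollary \ref{cor2}.

Some constants remain undetermined. We do not claim that $T_+$ is optimal for $\nu>1/2$, nor that $T_-$ is optimal.
The examples for Theorems \ref{th2} and \ref{th3} use a single step, so the constants of Corollary \ref{cor2} may be improvable.

The results also rely on the behavior assumed of the traders.
An insider who deliberately imitates noise traders lowers the effective value of $\nu$ and raises the temperature, and noise traders who react to prices change the likelihood of the orders. Neither is covered here.
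Finally, all our bounds concern expectations, and the fluctuation theorem suggested in \cite{Carmier} is not addressed.

\end{document}
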